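# Spontaneous Unfairness in Fair Machine Learning from Self-Censored Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier adjusted for fairness on data censored by a prejudiced policy can inherit that prejudice. We study what happens next, when the adjusted classifier decides whose outcomes are recorded and is refitted on the growing dataset. We prove that the standard equalized-odds adjustment of a binary classifier then creates discrimination by itself. For every nondegenerate population, any number of groups and any initial data, it converges almost surely to a policy that screens one group and approves everyone in all the others. Yet it satisfies equalized odds exactly on its training data at every step. This happens even when the groups are identical, the initial data are unbiased, and the unadjusted classifier is both optimal and fair. The collapse persists under every sufficiently small rate of random exploration, and for two equally well predicted groups we find the exact critical rate. Finally, for arbitrary learners that explore, we show that long-run unfairness vanishes if and only if decisions are equally arbitrary across groups.

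## 1. Introduction

A classifier that grants loans or directs police stops also determines whose outcome will be recorded. Kallus & Zhou (2018) showed that when past decisions were prejudiced, a classifier made fair on the recorded data can remain unfair on the population it serves. They called this *residual unfairness* and summarized it as "bias in, bias out."

One might hope that the problem is transitional. Once the fairness-adjusted classifier takes over, the prejudiced records are diluted by new ones, and a little random exploration keeps every kind of individual in the data. We show that this hope fails for equalized odds, and that no initial prejudice is needed. The population in our model never changes, nobody acts strategically, and the underlying predictor may be Bayes optimal. The fairness adjustment is the only cause of the discrimination.

We make three contributions.

- We determine the long-run behavior of the equalized-odds adjustment of Hardt et al. (2016) when it is retrained with little or no exploration. Almost surely, one group is screened and all others are exempted (Theorem 1).
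- When the unadjusted classifier is already fair between two groups, we find a sharp phase transition in the exploration rate (Theorem 2). Below it, sampling noise suffices to produce a permanent disparity, and an arbitrarily slight historical prejudice determines who bears it (Proposition 3).
- For arbitrary learners, we give an exact asymptotic relation between long-run unfairness and the randomness of decisions (Theorem 4). It implies that with real-valued scores, no monotone implementation of equalized odds reaches the optimal fair policy when the groups' ROC curves differ there (Corollary 5).

## 2. Problem Setting

Individuals $(X,A,Y)$ arrive i.i.d. from the target population, with covariates $X$, protected class $A\in[m]$, $m\ge2$, and label $Y\in\{0,1\}$. A fixed *base classifier* $R=R(X,A)\in\{0,1\}$ is available. Write
$$p_{ary}=\mathbb P(A=a,R=r,Y=y),$$
and let $t_a$ and $f_a$ be the true and false positive rates of $R$ in class $a$. We assume only that all $p_{ary}>0$ and that $t_a>f_a$.

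A *derived classifier* approves an individual ($\hat Y=1$) with probability $\pi_{AR}$. It satisfies *equalized odds* on a population if its true and false positive rates there do not depend on the class.

**Definition 1** (Inequity of opportunity; Kallus & Zhou, 2018). The inequity between classes $a$ and $b$ on the target population is
$$\epsilon_{a,b}=\mathbb P(\hat Y=1\mid A=a,Y=1)-\mathbb P(\hat Y=1\mid A=b,Y=1).$$

**The adjustment.** Suppose a dataset has $N_{ary}$ records of type $(a,r,y)$, and that the rates of $R$ on it satisfy $\hat t_a>\hat f_a$. Put
$$\ell_a=\frac{\hat t_a}{\hat f_a},\qquad h_a=\frac{1-\hat f_a}{1-\hat t_a},\qquad \ell=\min_a\ell_a,\qquad h=\min_a h_a .$$
The (FPR, TPR) pairs attainable in all classes at once form a parallelogram. Two of its vertices are the constant classifiers, one is worse than chance, and the fourth is
$$(\rho_0,\rho_1)=\frac{h-1}{h\ell-1}\,(1,\ell).\tag{1}$$
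The unique derived classifier attaining this vertex is
$$\pi_{a0}=\rho_0\frac{\ell_a-\ell}{\ell_a-1},\qquad 1-\pi_{a1}=(1-\rho_1)\frac{h_a-h}{h_a-1}.\tag{2}$$
Thus, for any positive error costs, (2) is the only nonconstant vertex that the linear program of Hardt et al. (2016) can return. For balanced error it is always the solution. If $\hat t_a\le\hat f_a$ for some class, we use the convention that everyone is approved, which also satisfies equalized odds.

**Definition 2** (Retraining with exploration rate $\eta\in[0,1)$). Start from any finite dataset containing every type. At each step, fit (2) on all records so far and apply it to the next individual. A rejection is overturned with probability $\eta$. The individual is recorded if and only if finally approved, which has probability
$$e_{ar}=\eta+(1-\eta)\pi_{ar}.$$

We write $\pi(n)$ for the policy after $n$ arrivals. The initial dataset may be unbiased or arbitrarily prejudiced. Because it is arbitrary, our almost-sure results also apply to any other learner on the event that it eventually follows this rule.

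## 3. Related Work

**Fairness on censored data.** Kallus & Zhou (2018) give sufficient conditions for residual unfairness after one adjustment under a fixed logging policy. Rambachan & Roth (2020) show that prejudiced selection can also reverse bias. Blum & Stangl (2020) identify biases that an equal opportunity constraint corrects. In these works the bias has an external source.

**Feedback loops.** Ensign et al. (2018) model predictive policing with urns and obtain runaway feedback without a fairness constraint. Hashimoto et al. (2018) show that a fair fixed point of unconstrained retraining can be unstable when dissatisfied users leave. Coate & Loury (1993), Liu et al. (2018) and Mishler & Dalmasso (2022) show that fairness interventions can fail when behavior or outcomes respond to decisions. Valdrighi et al. (2026a,b) study responsive populations with selective labels. Bechavod et al. (2019), Kilbertus et al. (2020) and Keswani et al. (2024) design exploration schemes that account for censoring. To our knowledge, no earlier result shows a fairness constraint generating discrimination between identical, unchanging groups.

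**Techniques.** We use the limit-set theory of stochastic approximation (Benaïm, 1999). The classical results on avoiding unstable states (Pemantle, 1990) assume a smooth vector field. The minima in (2) make ours nonsmooth, so we prove a substitute (Lemma 6). The quantity we call doubt is closely related to the self-consistency measure of Cooper et al. (2024).

## 4. Residual Unfairness Under Retraining: No Bias In, Bias Out

**An Illustrative Example: Loan Application.** Consider two identical classes in which half of the applicants repay. The base classifier has $t=0.8$ and $f=0.2$ in both, and the initial data are an unbiased sample. Without adjustment, the lender would be exactly fair forever. The theorems below give the following almost-sure limits for the (TPR, FPR) of the adjusted classifier.

| $\eta$ | Training data, both classes | Target, one class | Target, other class |
|---|---|---|---|
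| 0 | (1, 1) | (1, 1) | (0.80, 0.20) |
| 0.05 | (0.96, 0.81) | (0.95, 0.79) | (0.78, 0.19) |
| 0.30 | (0.93, 0.45) | (0.80, 0.20) | (0.80, 0.20) |

By symmetry, each class is equally likely to be favored. To prevent the disparity, the lender must overturn more than 29% of all rejections at random.

To see the mechanism, suppose that one class happens to have slightly more records with $R=0$. The base classifier then looks stricter on that class, so the adjustment approves some of its $R=0$ applicants at random. These approvals add further $R=0$ records, which call for a larger adjustment.

### 4.1. Collapse to a Single Screened Class

**Theorem 1** (Collapse). *For every population there are $\eta_0>0$ and $C<\infty$ with the following property. For every $\eta\in[0,\eta_0]$ and every initial dataset, almost surely there is a class $a^*$ such that*
$$\pi_{a^*0}(n)=0\ \text{ for all large }n,\qquad \liminf_{n}\pi_{ar}(n)\ge1-C\eta\ \text{ for all }(a,r)\ne(a^*,0).$$

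Without exploration, the policy therefore converges to the base classifier on $a^*$ and to unconditional approval on every other class. For $a\ne a^*$, the inequity $\epsilon_{a,a^*}$ tends to $1-t_{a^*}$, and the gap in false positive rates tends to $1-f_{a^*}$. For an accurate base classifier the latter is close to the largest possible gap. Exploration changes these values by $O(\eta)$.

An equalized-odds audit on the training data finds no violation at any step.

### 4.2. The Critical Exploration Rate

Now let $m=2$, $t_1=t_2=t$ and $f_1=f_2=f$, so that the base classifier already satisfies equalized odds on the target. Class sizes and base rates are unrestricted. Put
$$\lambda_1=\frac{1-t}{t},\qquad\lambda_0=\frac{1-f}{f},\qquad
\Lambda(\eta)=\frac{(1-\eta)(1-\lambda_0\lambda_1\eta^3)}{\eta(1+\lambda_0\eta)(1+\lambda_1\eta)}.$$
The function $\Lambda$ decreases from $+\infty$ for as long as it is positive. Hence $\Lambda(\eta)=1$ has a unique solution $\eta_c$ in $(0,1)$, and $\eta_c<1/2$.

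**Theorem 2** (Phase transition). *For every initial dataset, the following hold almost surely.*

*(i) If $\eta>\eta_c$, the policy converges to the base classifier in both classes.*

*(ii) If $0<\eta<\eta_c$, then $(\pi_{a0},\pi_{a1})$ converges to $(\alpha^*,1)$ in one class and to $(0,1-\gamma^*)$ in the other. The constants $\alpha^*,\gamma^*\in(0,1)$ depend only on $t,f,\eta$. The limiting inequity is $\alpha^*(1-t)+\gamma^*t>0$.*

The constants come from the root of the explicit function (13). Initial prejudice has no effect on the size of the final disparity, but it does decide the direction.

**Proposition 3** (Amplification). *Let $0<\eta<\eta_c$. Suppose the initial data come from $n_0$ arrivals. Those with $R=1$ were all recorded, and those with $R=0$ were recorded with class-specific probabilities $w_{a0}>w_{b0}\ge\eta$. As $n_0\to\infty$, the probability that $a$ is the favored class in Theorem 2(ii) tends to one.*

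Thus a disparate benefit of the doubt, however slight, grows into the full disparity of Theorem 2.

## 5. General Learners and Disparate Doubt

We next identify the cause in a form that applies to any learner. Let $\pi_n(x,a)\in[0,1]$ be an arbitrary sequence of policies, and put $e_n=\eta+(1-\eta)\pi_n$. The training population after $n$ arrivals weights an individual by
$$W_n=W_0+\sum_{j<n}e_j,$$
where the bounded positive function $W_0(x,a,y)$ describes the initial data. Write $\mathbb E_{ay}$ for expectation over a fresh individual with $A=a$ and $Y=y$. The training rates of $\pi_n$ are
$$\rho_{ay}(n)=\mathbb E_{ay}[W_n\pi_n]\,/\,\mathbb E_{ay}[W_n].$$

**Definition 3** (Doubt). Let $\bar\pi_n=\frac1n\sum_{j<n}\pi_j$. The *doubt* about class $a$ and label $y$ is $v_{ay}(n)=\mathbb E_{ay}[\bar\pi_n(1-\bar\pi_n)]$.

Doubt is half the probability that the same individual would receive different decisions on two independently chosen past dates. It counts both randomization and changes of policy.

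Fix classes $a,b$ and a label $y$, and put
$$I_n=\mathbb E_{ay}\bar\pi_n-\mathbb E_{by}\bar\pi_n,\qquad D_n=v_{ay}(n)-v_{by}(n).$$
For $y=1$, $I_n$ is the average inequity of opportunity on the target so far.

**Theorem 4** (Residual unfairness is disparate doubt). *Let $\eta\in[0,1)$ and suppose $\rho_{ay}(n)-\rho_{by}(n)\to0$. With $r_j=\eta+(1-\eta)\rho_{ay}(j)$,*
$$(1+\eta)I_n-\frac2{n^2}\sum_{j<n}j\,r_jI_j=(1-\eta)D_n+o(1).\tag{3}$$
*Consequently,*
$$\eta\limsup|I_n|\le(1-\eta)\limsup|D_n|\le(2+\eta)\limsup|I_n|.\tag{4}$$

No convergence is assumed. For $\eta>0$, long-run unfairness vanishes exactly when the disparity in doubt does. In particular, a learner that settles on a deterministic classifier becomes fair. If $I_n$, $D_n$ and $\rho_{ay}(n)$ converge and $\eta>0$, then (3) reads
$$I=\frac{(1-\eta)D}{1-(1-\eta)\rho}.$$
The class treated more arbitrarily is approved more often, with a multiplier that can be of order $1/\eta$.

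Equalized odds randomizes in the better-predicted class. This gives an obstruction for real-valued scores as well.

**Corollary 5.** *Let $\eta\in[0,1)$. Suppose a score has a continuous distribution given each class and label, and strictly concave ROC curves. Let the point $z^*$ lie on the ROC curve of class $b$ and off that of class $a$. Suppose the policies $\pi_n$ are nondecreasing functions of the score within each class, and that $\rho_{ay}(n)-\rho_{by}(n)\to0$ for both labels. Then their target rates cannot converge to $z^*$ in both classes.*

The optimal equalized-odds point is of this form unless every ROC curve passes through it.

**Reweighting.** When $\eta>0$, the failure can be avoided by the reweighting of Kallus & Zhou (2018), and no benchmark is needed. In Definition 2, give each record in cell $(a,r)$ the weight $1/\sum_{j<n}e_{ar}(j)$. The weighted counts converge to $p_{ary}$, so (2) converges to its value on the target. Our results show that such a correction is needed even when the original data were collected without any prejudice.

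## 6. Implications for Stop, Question, and Frisk

In policing, it is the unfavorable decision that creates a record. Equalized odds is symmetric in the two labels, so we may let $\hat Y=1$ denote a stop and $Y=1$ possession of a weapon. Theorem 1 then says that one class is eventually stopped only when the risk model flags it, while members of all other classes are stopped regardless of the model. The adjustment produces profiling by class and reports equal error rates on the stop data.

Kallus & Zhou (2018) found smaller residual disparities for equalized odds than for equal opportunity after a single adjustment, and attributed this to its additional randomization. Under retraining, that randomization becomes a source of disparity.

## 7. Conclusion

Residual unfairness does not require a prejudiced history. Enforcing equalized odds on self-censored data can turn an optimal and fair classifier into a permanently discriminatory one.

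Theorems 1 and 2 concern a fixed binary base classifier, an exact constraint and no capacity limit, and we do not treat the boundary case $\eta=\eta_c$. For real-valued scores we prove that monotone learners fail to reach the fair optimum, but we do not determine their limits.

## References

Bechavod, Y., Ligett, K., Roth, A., Waggoner, B., Wu, Z. S. (2019). Equal opportunity in online classification with partial feedback. *NeurIPS*.

Benaïm, M. (1999). Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*.

Blum, A., Stangl, K. (2020). Recovering from biased data: Can fairness constraints improve accuracy? *FORC*.

Coate, S., Loury, G. (1993). Will affirmative-action policies eliminate negative stereotypes? *American Economic Review*.

Cooper, A. F., et al. (2024). Arbitrariness and social prediction: The confounding role of variance in fair classification. *AAAI*.

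Ensign, D., Friedler, S., Neville, S., Scheidegger, C., Venkatasubramanian, S. (2018). Runaway feedback loops in predictive policing. *FAT\**.

Hardt, M., Price, E., Srebro, N. (2016). Equality of opportunity in supervised learning. *NeurIPS*.

Hashimoto, T., Srivastava, M., Namkoong, H., Liang, P. (2018). Fairness without demographics in repeated loss minimization. *ICML*.

Kallus, N., Zhou, A. (2018). Residual unfairness in fair machine learning from prejudiced data. *ICML*.

Keswani, V., Mehrotra, A., Celis, L. E. (2024). Fair classification with partial feedback. arXiv:2402.11338.

Kilbertus, N., Gomez-Rodriguez, M., Schölkopf, B., Muandet, K., Valera, I. (2020). Fair decisions despite imperfect predictions. *AISTATS*.

Liu, L. T., Dean, S., Rolf, E., Simchowitz, M., Hardt, M. (2018). Delayed impact of fair machine learning. *ICML*.

Mishler, A., Dalmasso, N. (2022). Fair when trained, unfair when deployed. arXiv:2202.05049.

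Pemantle, R. (1990). Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability*.

Rambachan, A., Roth, J. (2020). Bias in, bias out? Evaluating the folk wisdom. arXiv:1909.08518.

Valdrighi, G., Valera, I., Raimundo, M. M. (2026a). Long-term fairness with selective labels. arXiv:2605.22291.

Valdrighi, G., Valera, I., Raimundo, M. M. (2026b). Performative prediction with selective labels. arXiv:2610.08272.

## A. Omitted Proofs

### A.1. Preliminaries

Let $\Delta_a=N_{a11}N_{a00}-N_{a10}N_{a01}$. Then $\hat t_a>\hat f_a$ exactly when $\Delta_a>0$, and
$$\ell_a-1=\frac{\Delta_a}{N_{a10}(N_{a11}+N_{a01})},\qquad h_a-1=\frac{\Delta_a}{N_{a01}(N_{a10}+N_{a00})}.\tag{5}$$
When all $\Delta_a>0$, put $u_a=\log(\ell_a-1)$ and $u=\min_au_a$. By (1) and (2),
$$\pi_{a0}=\rho_0(1-e^{u-u_a}),\qquad 1-\rho_1=\frac{\ell-1}{h\ell-1},\qquad 1-\rho_0=h(1-\rho_1).\tag{6}$$
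A class minimizing $h_a$ has $\pi_{a1}=1$, so $\rho_0\ge\hat f_a$ for that class. Hence, for all $a,b$,
$$\pi_{a0}\le\rho_0\le\rho_1\le\pi_{b1},\qquad \rho_0\ge\min_a\hat f_a.\tag{7}$$
This also holds, with $\rho_0=\rho_1=1$, when everyone is approved.

Let $W_{ar}(n)=\sum_{j<n}e_{ar}(j)$. The process $N_{ary}-p_{ary}W_{ar}$ is a martingale with bounded increments, so it is almost surely $O(n^{0.6})$. By Lévy's conditional Borel–Cantelli lemma, $N_{ary}$ is bounded if $W_{ar}$ is, and otherwise $N_{ary}\sim p_{ary}W_{ar}$.

### A.2. Proof of Theorem 1 for $\eta=0$

All statements here hold almost surely, and implied constants may be random.

By (7), $\pi_{a1}(n)\gtrsim1/n$, so $W_{a1}\to\infty$. Since $W_{a0}\le W_{a1}$, we get $\liminf\hat f_a\ge f_a$. Using (7) again,
$$\liminf\rho_0>0,\qquad W_{a1}\asymp n,\qquad N_{a1y}=p_{a1y}W_{a1}\,(1+O(n^{-0.4})).$$
Call class $a$ *frozen* if $W_{a0}$ is bounded. If it is not frozen, then $t_a>f_a$ gives $\Delta_a\asymp nW_{a0}$, and (5) gives
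$$\ell_a-1\asymp W_{a0}/n,\qquad h_a-1\asymp1.\tag{8}$$

*Step 1: some class is frozen.* Work on the event that none is. Let $a=a(n)$ attain the minimum $u(n)$. Since $\pi_{a0}=0$, the value $u_a$ can change at the next step in only two ways. Up to $O(n^{-2})$, its increment is
$$\frac{N_{a00}}{\Delta_a}-\frac1{N_{a11}+N_{a01}}\ \text{ with probability }p_{a11}\pi_{a1},\qquad
-\frac{N_{a01}}{\Delta_a}-\frac1{N_{a10}}\ \text{ with probability }p_{a10}\pi_{a1}.$$
Each fraction is $O(1/n)$. Substitute $p_{a1y}=(N_{a1y}/W_{a1})(1+O(n^{-0.4}))$. Since $\pi_{a1}\hat t_a=\rho_1$ and $W_{a1}\le n$, the conditional mean of the increment is
$$-\frac{\pi_{a1}\hat t_a}{W_{a1}}+O(n^{-1.4})\le-\frac{\rho_1(n)}n+O(n^{-1.4}).$$
The conditional variances are summable, so the sum of the centered increments converges. As $u(n+1)\le u_{a(n)}(n+1)$,
$$u(n)\le O(1)-\sum_{1\le j<n}\rho_1(j)/j.$$
Because $\rho_1$ is bounded below, $\ell-1=O(n^{-c})$ for some $c>0$. By (6) and (8), $1-\rho_1=O(n^{-c})$. Inserting this into the same bound gives $\ell-1=O(1/n)$. By (8), $\min_aW_{a0}$ is bounded, a contradiction.

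*Step 2: the limiting policy.* Since some class is frozen, everyone is approved only finitely often. Thus all $\Delta_a$ are eventually positive.

Let $a$ be frozen, with final counts $i=N_{a00}$ and $j=N_{a01}$. The labels of successive records in cell $(a,1)$ are i.i.d. For each of the countably many pairs $(i,j)$, the sequence $iN_{a11}-jN_{a10}$ is therefore a nondegenerate random walk. It can be eventually positive only if its drift is positive. Hence $\Delta_a\asymp n$, and (8) holds for frozen classes too.

It follows that $\ell-1=O(1/n)$ and $h-1\asymp1$, so $\rho_0,\rho_1\to1$. By (7), $\pi_{b1}\to1$ for every class $b$. If $b$ is not frozen, then $u_b-u\to\infty$ by (8), so $\pi_{b0}\to1$.

*Step 3: only one class is frozen.* Suppose $a\neq b$ are both frozen. By (6),
$$\pi_{a0}+\pi_{b0}\ge\rho_0(1-e^{-|u_a-u_b|}),$$
so $\sum_n|u_a-u_b|<\infty$. In particular, $u_a-u_b$ has finite total variation.

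However, a new record of type $(a,1,0)$ lowers $u_a$ by at least $\log(1+1/N_{a10})\gtrsim1/n$ and leaves $u_b$ unchanged. Such records have conditional probability bounded below. These decrements therefore have infinite sum, a contradiction.

The unique frozen class $a^*$ is eventually the minimizer of $u_a$, so eventually $\pi_{a^*0}=0$. ∎

### A.3. Mean Dynamics and a Repulsion Lemma

Let $\eta>0$ and $w_{ary}(n)=N_{ary}(n)/(np_{ary})$. The inclusion probabilities are a function $e(w)$, with $e_{ary}=e_{ar}$. Then
$$w(n+1)=w(n)+\frac{e(w(n))-w(n)+\xi(n+1)}{n+1},\tag{9}$$
where the $\xi(n)$ are bounded martingale differences. By Section A.1, $w(n)$ approaches the compact convex set
$$K=\{w:\ w_{ar0}=w_{ar1}=:w_{ar},\ \ \eta\le w_{a0}\le w_{b1}\le1\ \text{ for all }a,b,r\}.$$
On $K$, put $k_a=w_{a0}/w_{a1}\in[\eta,1]$, $\lambda_{a1}=(1-t_a)/t_a$ and $\lambda_{a0}=(1-f_a)/f_a$. Then
$$\hat t_a=\frac1{1+\lambda_{a1}k_a},\qquad\hat f_a=\frac1{1+\lambda_{a0}k_a}.$$
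So near $K$ all $\Delta_a>0$ and $e$ is Lipschitz.

We use the following standard fact (Benaïm, 1999, Sections 4 and 5, in particular Proposition 5.3 and Theorem 5.7).

> For a bounded recursion (9), with $e$ Lipschitz near the limit points, the set $L$ of limit points is almost surely a compact union of complete orbits of $\dot w=e(w)-w$. The flow on $L$ has no proper attractor. In particular, if the closure of a nonempty relatively open $U\subseteq L$ is carried into $U$ at some positive time, then $U=L$. The same holds for the $\omega$-limit set of a bounded orbit.

Along a bounded complete orbit,
$$w(\tau)=\int_0^\infty \exp(-s)\,e(w(\tau-s))\,ds.\tag{10}$$

**Lemma 6** (Repulsion). *Let $\mathcal K\subset(0,\infty)^{4m}$ be compact, with all $\Delta_a>0$ on it. Let $\phi$ be a $C^2$ map with invertible derivative near $\mathcal K$, and put $V(w)=D\phi(w)(e(w)-w)$. Suppose there are a bounded set $\mathcal H$ of matrices, constants $\beta,s_0>0$, and a Lipschitz, positively homogeneous function $\Psi$ that is positive somewhere, such that:*

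*(a) for all $w,w'\in\mathcal K$, we have $V(w)-V(w')=H(\phi(w)-\phi(w'))$ for some $H\in\mathcal H$;*

*(b) $\Psi((I+sH)\delta)\ge(1+\beta s)\Psi(\delta)$ whenever $H\in\mathcal H$, $0<s\le s_0$ and $\Psi(\delta)\ge0$.*

*Then almost surely $w(n)\notin\mathcal K$ infinitely often.*

*Proof.* Let $P_n$ be the probability of remaining in $\mathcal K$ from time $n$ on, given the history up to $n$. We show that $P_n^2\le1-c$ for a fixed $c>0$ and all large $n$. Lévy's zero–one law then gives the claim.

Run two independent continuations $w,w'$ from time $n$, stopped at the first time $\tau$ at which either leaves $\mathcal K$. Then $\mathbb P(\tau=\infty)=P_n^2$. Put $\delta=\phi(w)-\phi(w')$. By (9), Taylor expansion and (a), for $j<\tau$,
$$\delta(j+1)=\delta(j)+\frac{H_j\delta(j)+\zeta(j+1)}{j+1}+O(j^{-2}),$$
where $H_j\in\mathcal H$ and the $\zeta(j)$ are bounded martingale differences.

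Fix $\nu$ with $\Psi(\nu)=1$, a small $s>0$ and a large $B$. Let $n'=\lceil(1+s)n\rceil$. For $n\le j<\min(n',\tau)$, add
$$p_{ary}\,[D\phi(w(j))^{-1}\nu]_{ary}\,B/\sqrt n$$
to the first copy's probability of recording type $(a,r,y)$. This gives $\zeta$ conditional mean $B\nu/\sqrt n$. Every type has probability bounded below. So does recording nothing, because some class has $\pi_{a0}=0$. The relative entropy of the modified law with respect to the original is therefore $O(B^2)$, uniformly in $n$.

Under the modified law, let $M(j)$ be the sum, from time $n$, of the centered noise terms and the $O(j^{-2})$ errors. By Doob's inequality, $\sup_j\|M(j)\|\le C_0/\sqrt n$ with probability at least $1/2$, where $C_0$ does not depend on $s$ or $B$.

Suppose that this event occurs and $\tau=\infty$. Then $\tilde\delta=\delta-M$ starts at zero and satisfies
$$\tilde\delta(j+1)=\Big(I+\frac{H_j}{j+1}\Big)\tilde\delta(j)+\frac{H_jM(j)+\mathbf 1\{j<n'\}B\nu/\sqrt n}{j+1}.$$
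Gronwall's inequality gives $\sqrt n\,\tilde\delta(n')=Bs\nu+O(Bs^2+s)+o(1)$.

Let $C_1=C_0\operatorname{Lip}(\Psi)\sup_{\mathcal H}\|H\|$. Choosing $s$ small and then $B$ large ensures $\Psi(\tilde\delta(n'))>2C_1/(\beta\sqrt n)$. By (b) and induction, for $j\ge n'$,
$$\Psi(\tilde\delta(j+1))\ge\Big(1+\frac{\beta}{2(j+1)}\Big)\Psi(\tilde\delta(j)).$$
This makes $\tilde\delta$ unbounded, which is impossible when $\tau=\infty$.

Thus $\tau<\infty$ has probability at least $1/2$ under the modified law $\mathbb Q$. The inequality $\mathbb Q(E)\log(1/\mathbb P(E))\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2$ gives $\mathbb P(\tau<\infty)\ge c$. ∎

### A.4. Proof of Theorem 1 for small $\eta>0$

Here $c$, $C$ and implied constants depend only on the population.

*Step 1: $\ell-1\asymp\eta$ on $L$.* On $K$ we have $\ell_a-1\asymp k_a$, $h_a-1\asymp1$, $\hat t_a\ge t_a$ and $\rho_0\ge c$. By (7) and (10), $w_{a1}\ge c$ on $L$, so $w_{a0}\asymp\ell_a-1$ there. Differentiating along an orbit gives
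$$\dot u_a=\hat t_a\Big(\frac{e_{a0}}{w_{a0}}-\frac{e_{a1}}{w_{a1}}\Big).$$
A minimizing class has $e_{a0}=\eta$. Hence, at almost every time, $\dot u\le1$, and $\dot u\le-c$ if $\ell-1\ge C\eta$. A bounded complete orbit cannot visit the latter region, since $u$ would be unbounded backward in time.

Also $k_a\ge\eta$. So $\ell-1\asymp\eta$ on $L$. By (6) and (7), $\rho_0$ and all $\pi_{a1}$ are at least $1-C\eta$ there.

*Step 2: each class is screened or exempt.* Put $s_a=e^{u-u_a}\in(0,1]$. On $L$ we have $e_{a0}\ge\rho_0(1-s_a)$ and $w_{a0}\asymp\eta/s_a$. Therefore
$$\dot u_a-\dot u\ge c\,s_a(1-s_a)/\eta-C.$$
For a suitable constant $C_2$, this is at least $1$ when $C_2\eta\le s_a\le1-C_2\eta$.

Suppose $s_a<1-C_2\eta$ somewhere on $L$. Then the set $\{s_a<2C_2\eta\}\cap L$ is nonempty, and the flow carries its closure into it. So it equals $L$, and $\pi_{a0}\ge1-C\eta$ on $L$.

Let $G$ be the set of remaining classes, for which $s_a\ge1-C_2\eta$ throughout $L$. It is nonempty, because some $s_a$ equals $1$ at each point. If $G=\{a^*\}$, then $a^*$ is the unique minimizer near $L$, and the theorem follows.

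*Step 3: $|G|\ge2$ has probability zero.* Fix such a set $G$ and put $\theta=\log w$. Let $\mathcal B$ be the set on which:

- $|\theta_{ar1}-\theta_{ar0}|\le\eta$ for all $a,r$;
- $w_{a0y}\in[\eta/2,C\eta]$ for $a\in G$;
- all other $w_{ary}$ lie in $[1/2,2]$.

Let $\mathcal K$ be the subset on which $u_a-u\le C\eta$ for all $a\in G$. By Step 2 and (10), $w(n)$ eventually stays in $\mathcal K$ on the event in question.

The set $\mathcal B$ is convex in $\theta$. On it, (5) shows that $u_a$ has bounded first and second derivatives in $\theta$, and that $\sum_y\partial u_a/\partial\theta_{a0y}=\hat t_a\ge c$. Hence the coordinates
$$\phi=(u_a,\ \theta_{a00}-\theta_{a01},\ \theta_{a10},\ \theta_{a11})_{a\in[m]}$$
are bi-Lipschitz in $\theta$. The policy (2) is Lipschitz in $\theta$. All these bounds are uniform in $\eta$.

In $\dot\theta_{ary}=e_{ar}/w_{ary}-1$, every term is uniformly bounded and Lipschitz, except
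$$\frac{(1-\eta)\pi_{a0}}{w_{a0y}}=\frac{(u_a-u)\,q_{ay}}\eta,\qquad a\in G.$$
By (6), the functions $q_{ay}$ so defined are uniformly Lipschitz and lie in $[c,C]$, and $q_{a0}-q_{a1}=O(\eta)$.

These exceptional terms contribute $(u_a-u)(q_{a0}-q_{a1})/\eta$ to the derivative of $\theta_{a00}-\theta_{a01}$. This is uniformly Lipschitz on $\mathcal K$, since both factors in the numerator are $O(\eta)$. They contribute $(u_a-u)Q_a/\eta$ to $\dot u_a$, where $Q_a=q_{a0}\hat t_a+O(\eta)\in[c,C]$ is uniformly Lipschitz.

Take two points of $\mathcal K$. Let $\delta$ be the difference of their $\phi$-coordinates and $\delta_a$ its $u_a$-component. The minimum $u$ is attained in $G$, so its difference is a convex combination $\bar\delta$ of the $\delta_a$, $a\in G$. Since $u_a-u=O(\eta)$, condition (a) holds with $H=H_0/\eta+H_1$. Here $\|H_1\|\le C$, and the only nonzero components of $H_0\delta$ are
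$$(H_0\delta)_a=Q_a(\delta_a-\bar\delta),\qquad a\in G.$$

Put $\omega(\delta)=\max_G\delta_a-\min_G\delta_a$. For every vector $\delta$, applying $I+sH_0/\eta$ increases $\omega$ by at least $sc\,\omega/\eta$. It increases $\|\delta\|_\infty$ by at most $sC\omega/\eta$. Take $\Psi=\omega-\kappa\|\cdot\|_\infty$ with $\kappa=c/(2C)$, which is positive somewhere. Then
$$\Psi((I+sH)\delta)\ge\Psi(\delta)+s\Big(\frac{c\,\omega(\delta)}{2\eta}-3C\|\delta\|_\infty\Big).$$
If $\Psi(\delta)\ge0$, then $\|\delta\|_\infty\le\omega(\delta)/\kappa$. So (b) holds with $\beta=1$ for small $\eta$, and Lemma 6 completes the proof. ∎

### A.5. Proofs of Theorem 2 and Proposition 3

Put $S=\lambda_0+\lambda_1$ and $P=\lambda_0\lambda_1$. Let $O\in K$ be the fair state, with $w_{a0}=\eta$ and $w_{a1}=1$ in both classes.

On $K$, $\ell_a$ increases and $h_a$ decreases with $k_a$. So if $k_a\ge k_b$, the policy is $(\alpha,1)$ in class $a$ and $(0,1-\gamma)$ in class $b$. Equalized odds says that
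$$\frac{1+\alpha k_a\lambda}{1+k_a\lambda}=\frac{1-\gamma}{1+k_b\lambda}\qquad\text{for }\lambda\in\{\lambda_0,\lambda_1\}.$$
Clearing denominators and using Vieta's formulas gives
$$\alpha=\frac{k_a-k_b}{k_a(1+Sk_b+Pk_ak_b)},\qquad\gamma=Pk_ak_b\,\alpha.\tag{11}$$

*Step 1: reduction to the plane.* Put $d=\log(k_a/k_b)$ and $D=w_{a1}-w_{b1}$. For $d\ge0$,
$$\dot d=\frac{\eta/k_a-\eta/k_b}{w_{a1}}+(1-\eta)\Big(\frac\alpha{w_{a0}}-\frac\gamma{w_{b1}}\Big)+\frac{1-\eta/k_b}{w_{a1}w_{b1}}\,D,\qquad \dot D=(1-\eta)\gamma-D.$$
For $d<0$, the terms involving $\alpha$ and $\gamma$ change sign and exchange classes. By (11), throughout $K$,
$$\dot d=c_1d+c_2D,\qquad\dot D=c_3d-D,\qquad c_2=\frac{1-\eta/k_b}{w_{a1}w_{b1}}.\tag{12}$$
The coefficients are bounded, $c_2,c_3\ge0$, and $c_1\to\Lambda-1$ as $w\to O$. The quadrants $\{d,D\ge0\}$ and $\{d,D\le0\}$ are therefore forward invariant.

If a complete orbit had $dD<0$ at some time, the same would hold at all earlier times. Then $|D|$ would grow exponentially backward in time, which is impossible. So every complete orbit in $K$ stays in one quadrant, say the first. By (10), $w_{a1}\equiv1$ and $w_{b0}\equiv\eta$ along it.

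Thus $L$ lies in the union of the convex region
$$\Omega=\{(x,z)=(w_{a0},w_{b1}):\ \eta\le x\le z\le1,\ xz\ge\eta\}$$
and its mirror image. The two meet only at $O=(\eta,1)$. Put $E=z+\eta S+\eta Px$. By (11), the dynamics on $\Omega$ are
$$x\dot x=g_1:=(1-\eta)\frac{xz-\eta}E-x(x-\eta),\qquad
z\dot z=g_2:=z(1-z)-(1-\eta)\eta P\frac{xz-\eta}E.$$

*Step 2: there are no periodic orbits in $\Omega$.* By (12), $\dot d>0$ on the boundary curve $xz=\eta$, except at $O$. So a periodic orbit must lie in $\Omega\cap\{xz>\eta\}$. Multiply the vector field there by $xz/(xz-\eta)$. Its divergence becomes
$$-\frac{(1-\eta)\eta P(z-x)}{E^2}-2-\frac{\eta(x+\eta z-2\eta)}{(xz-\eta)^2}.$$
This is negative, because $z\ge x$ and $x+\eta z\ge2\sqrt{\eta xz}\ge2\eta$. Dulac's criterion excludes periodic orbits. The same calculation shows that the Jacobian has negative trace at any equilibrium with $xz>\eta$.

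*Step 3: equilibria.* Every equilibrium lies on the ellipse
$$\eta Pg_1+g_2=z(1-z)-\eta Px(x-\eta)=0.$$
Parametrize it by $q=x/z\in[\eta,1]$. Then
$$z=\frac{1+\eta^2Pq}{1+\eta Pq^2},\qquad x-\eta=\frac{q-\eta}{1+\eta Pq^2},\qquad xz-\eta=(x-\eta)(z-\eta^2Pq).$$
On the ellipse, $g_1=(x-\eta)(z/E)\,\Gamma(q)$, where
$$\Gamma(q)=(1-\eta)\frac{1-\eta^3P^2q^3}{1+\eta^2Pq}-(1+\eta^2Pq)\Big(1-\frac{1-q}{1+\eta Pq^2}\Big)-\eta Sq.\tag{13}$$
Each of the three signed terms decreases on $[0,1]$, so $\Gamma'<0$. Moreover $\Gamma(1)<0$, and $\Gamma(\eta)$ has the sign of $\Lambda-1$.

If $\Lambda<1$, then $O$ is the only equilibrium in $\Omega$. It is a sink of the planar system, with eigenvalues $-1$ and $\Lambda-1$.

If $\Lambda>1$, then $\Gamma$ has a unique root $q^*\in(\eta,1)$. The first term of (13), which equals $(1-\eta)(z-\eta^2Pq)/z$, must be positive there. The corresponding point $(x^*,z^*)$ is therefore interior to $\Omega$. It gives
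$$\alpha^*=\frac{x^*-\eta}{1-\eta},\qquad\gamma^*=\frac{1-z^*}{1-\eta}.$$
At this point, $\det D(g_1,g_2)$ is the derivative of $g_1$ along the tangent vector $(1-2z,\ \eta P(2x-\eta))$ of the ellipse. Along that vector, $q$ has derivative $-(z+\eta^2Px)/z^2<0$. Since $\Gamma'<0$, the determinant is positive. The trace is negative by Step 2, so $(x^*,z^*)$ is a sink.

*Step 4: the limit set.* If $\Lambda<1$, the Poincaré–Bendixson theorem shows that every orbit in $L$ converges to $O$. Since $L$ has no proper attractor, $L=\{O\}$. This proves (i).

Let $\Lambda>1$. By (12) and compactness, $\dot d>0$ on $\Omega\cap\{d\le d_0\}\setminus\{O\}$ for some $d_0>0$. Every orbit in $L\setminus\{O\}$ therefore stays away from $O$ in forward time. By Poincaré–Bendixson, it converges to $(x^*,z^*)$ or its mirror image. Hence $L$ is one of these two sinks, or $L=\{O\}$.

*Step 5: $L=\{O\}$ has probability zero when $\Lambda>1$.* Apply Lemma 6 with $\phi$ the identity and $\mathcal K$ a small ball about $O$ in $\mathbb R^8$. There, $e$ is a continuous selection of four smooth maps, according to which class attains each of the minima $\ell$ and $h$. So (a) holds with $H=J-I+H_1$, where $J$ is a convex combination of the four Jacobians at $O$. We can make $\|H_1\|$ arbitrarily small by shrinking the ball.

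Put $\sigma(\delta)=(\delta_{ar1}-\delta_{ar0})_{a,r}$, so that $\sigma J=0$. On $\ker\sigma$, the differential of $d$ at $O$ is
$$d'(\delta)=(\delta_{a0}-\delta_{b0})/\eta-(\delta_{a1}-\delta_{b1}).$$
Since $\ell_a=\ell_b$ and $h_a=h_b$ at $O$, formula (2) has two consequences.

- The vector $J\delta$ depends only on the differentials of $\ell_a-\ell_b$ and $h_a-h_b$. On $\ker\sigma$, both are multiples of $d'$.
- The differentials of $\pi_{a0}-\pi_{b0}$ and $\pi_{a1}-\pi_{b1}$ are the same for all four maps. So $U=d'\circ J$ does not depend on $J$.

By (11), $U=\Lambda d'$ on $\ker\sigma$. Hence $UJ=\Lambda U$. Also, $J$ vanishes on $\ker\sigma\cap\ker U$, so $\|J\delta\|\le C(|U\delta|+\|\sigma\delta\|)$.

Take $\Psi(\delta)=|U\delta|-\kappa\|\delta\|-\kappa C\|\sigma\delta\|$, which is positive somewhere for small $\kappa$. For $s\le1$,
$$\Psi((I+sH)\delta)-\Psi(\delta)\ge s\big[(\Lambda-1-\kappa C)|U\delta|+(\kappa-\operatorname{Lip}(\Psi)\|H_1\|)\|\delta\|\big].$$
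Choosing $\kappa$ small and then the ball small gives (b). This proves (ii). ∎

*Proof of Proposition 3.* Count time from $n_0$, so that $w(n_0)$ converges in probability to a point of $K$ with $d>0$ and $D=0$. By (12), its orbit keeps $d>0$ and $D\ge0$, and $d$ increases near $O$. So the orbit does not converge to $O$. Step 4 applies to its $\omega$-limit set, and shows that it converges to the sink favoring $a$.

This sink is also stable in $\mathbb R^8$, since near it $\sigma(w)$, $w_{a1y}-1$ and $w_{b0y}-\eta$ all decay at rate $1$. By Doob's inequality, the accumulated noise in (9) after time $n_0$ is uniformly $O_{\mathbb P}(n_0^{-1/2})$. By Gronwall's inequality, with probability tending to one, the process follows the flow to within $o(1)$ on every window of fixed length in $\log n$. It therefore enters a small trapping neighborhood of the sink and stays there. ∎

### A.6. Proofs of Theorem 4 and Corollary 5

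*Proof of Theorem 4.* Since $W_{j+1}=W_j+e_j$, for $g\in\{a,b\}$ we have
$$\mathbb E_{gy}W_{j+1}^2-\mathbb E_{gy}W_j^2=2\,\mathbb E_{gy}[W_je_j]+O(1)=2(r_j+o(1))\,\mathbb E_{gy}W_j+O(1).$$
Also $W_j=j(\eta+(1-\eta)\bar\pi_j)+O(1)$. Sum over $j<n$, divide by $n^2$, and subtract the two classes. This gives
$$(\mathbb E_{ay}-\mathbb E_{by})(\eta+(1-\eta)\bar\pi_n)^2=(1-\eta)\frac2{n^2}\sum_{j<n}j\,r_jI_j+o(1).$$
The identity
$$(\eta+(1-\eta)p)^2=\eta^2+(1-\eta^2)p-(1-\eta)^2p(1-p)$$
shows that the left side equals $(1-\eta)[(1+\eta)I_n-(1-\eta)D_n]$. This proves (3). The weights $2jr_j/n^2$ are nonnegative and sum to at most $1$, and each tends to zero. Taking upper limits gives (4). ∎

*Proof of Corollary 5.* In class $g$, the monotone policy $\bar\pi_n$ is almost everywhere a mixture of threshold rules. Let $\xi=(\xi_0,\xi_1)$ and $\xi'$ be the ROC points of two independent thresholds from this mixture. The two rules disagree on a fraction $|\xi_y-\xi'_y|$ of the individuals with label $y$. Hence
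$$v_{gy}(n)=\tfrac12\,\mathbb E|\xi_y-\xi_y'|.$$

Suppose the target rates converge to $z^*$ in both classes. Then $\mathbb E\xi\to z^*$ in both, and $I_n\to0$ for both labels.

By strict concavity, $z^*$ is an extreme point of the convex hull of the ROC curve of class $b$. So in that class $\xi\to z^*$ in probability, and $v_{b0}+v_{b1}\to0$. In class $a$, Jensen's inequality gives
$$v_{a0}+v_{a1}\ge\tfrac12\,\mathbb E\|\xi-\mathbb E\xi\|_1\ge\tfrac12\operatorname{dist}_1(z^*,\mathrm{ROC}_a)-o(1),$$
and this distance is positive. Thus $D_n\not\to0$ for some label, contradicting (4). ∎
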